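# QBD-RAP approximation of bounded fluid queues, uniformly in the phase process

Claude

*Autonomous unpublished manuscript*

## Abstract

Bean and Lewis approximate a fluid queue by a quasi-birth-and-death process with rational arrival process components (QBD-RAP), built from matrices that do not depend on the queue. We ask how large such matrices must be to work, up to a large time $\Lambda$, for every phase process at once. The buffer is $[0,1]$ with regulated boundaries, and the fluid rates are non-zero and at most $1$ in modulus. The level is to be approximated to within a fixed $\varepsilon\le 1/4$, except with probability $1/\Lambda$.

We show that the least dimension per phase of a queue-independent linear scheme that returns probability distributions is $\Theta(\log^2\Lambda)$. A QBD-RAP with one interior level attains this order. In contrast, queue-independent Markov chain schemes need dimension at least $\Lambda/100$. The scheme of Bean and Lewis needs at least $\Lambda/100$ levels, whichever matrix exponential distribution it uses.

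We also show that the exact reflection matrix which Bean and Lewis sought can give a valid process only if the squared coefficient of variation of that distribution exceeds $1/4$. This constant is sharp.

Keywords: fluid queue, quasi-birth-and-death process, rational arrival process, lower bounds, rational approximation.

## 1 Introduction

A fluid queue describes a buffer whose content $X(t)$ changes at rate $c_i$ while a finite Markov chain $\varphi(t)$, called the phase, is in state $i$. Its generator is a differential operator. Computations with this generator, such as those for fluid-fluid queues [7], require a matrix in its place.

Three such matrices have been proposed. Bean and O'Reilly [6] use a Markov chain on a grid. The discontinuous Galerkin method of [4] is more accurate on smooth problems, but may return negative probabilities. Bean and Lewis [3] (see also [13]) model the time to cross a cell of the grid by a matrix exponential (ME) random variable. This gives a QBD-RAP, and their main theorem is its weak convergence for each fixed queue.

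The case for ME distributions rests on their variance. At mean one, a phase-type distribution of order $p$ has variance at least $1/p$ [1]. An ME distribution can have variance $O(1/p^2)$, as observed numerically in [10] and proved in [2]. This suggests a quadratic gain over Markov chains.

Each of these methods chooses its building blocks without reference to the queue, and then combines them linearly with the rates of the queue. It is therefore natural to ask how wide a range of queues one choice can serve. The difficulty is frequent reversal of direction, as occurs when the buffer is large compared with the fluid moved in one phase. In [3], each reversal applies a matrix $\boldsymbol D$ that reflects the position within a cell only approximately. The authors report that they could not find an exact reflection matrix which keeps the process valid.

In this paper we show that, for accuracy uniform in the phase process, the possible gain over Markov chains is superpolynomial. We use a unit buffer and rates $0<|c_i|\le1$. We allow an error $\varepsilon\le1/4$ in position and $\delta\le 1/8$ in probability. There are three contributions.

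1. **Exact reflection.** Suppose a minimally represented ME distribution has mean equal to the cell width and admits a valid exact reflection matrix. Then its squared coefficient of variation exceeds $1/4$, and this is sharp (Theorem 3.1).

2. **A construction.** One QBD-RAP scheme, of order $O(\varepsilon^{-1}\log^2(\Lambda/\varepsilon\delta))$, is accurate up to time $\Lambda$ for all these queues (Theorem 5.1). There is no restriction on the number of phases or on the switching rates.

3. **Lower bounds.** For $\delta=1/\Lambda$, every queue-independent linear scheme that returns probabilities needs dimension at least $(\pi^{-2}-o(1))\log^2\Lambda$ (Theorem 5.3). Markov schemes, and the scheme of [3], need dimension at least linear in $\Lambda$ (Theorem 5.4).

Theorem 5.5 gives corresponding bounds for accuracy at all times, when the switching rates and reciprocal speeds are bounded.

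Our scheme has the block generator of [3], but different ME parameters, reflection matrix, initial vectors and closing operator. It has a single cell, so the position inside the buffer is recovered entirely by the closing operator. The lower bounds concern uniformity, and do not conflict with convergence for a fixed queue.

Several of the tools are borrowed. Galvão and Hardy [9] showed that a rotation can integrate a signal in a way that no finite classical memory can. Fourier methods with an absorbing layer are standard in wave computations [11]. Dominating a signed block by a slowly decaying positive coordinate is a familiar device, used for RAPs by Peralta [16]. The logarithmic lower bound adapts Newman's argument on rational approximation [14]. The Markov bound uses entrywise sensitivity of the kind studied by O'Cinneide [15]. We know of no earlier bounds for QBD-RAP approximations that are uniform in the phase process.

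Section 2 gives definitions. Section 3 settles the exact reflection problem and constructs the approximation. Section 4 defines its closing operator and proves positivity. Section 5 proves the upper and lower bounds, and Section 6 concludes. Two analytic estimates are in the appendix.

## 2 Preliminaries

### 2.1 Fluid queues

The phase process has a finite state space and generator $\boldsymbol T=[T_{ij}]$. After rescaling space and time, the buffer is $[0,1]$ and $0<|c_i|\le1$. Every fluid queue below is of this form.

The net input is $W(t)=\int_0^t c_{\varphi(s)}\,ds$. The level $X(t)$ follows the increments of $W$, except that it is held at $0$ or $1$ when it would otherwise leave $[0,1]$. We call $\int|c_{\varphi(s)}|\,ds$ the *distance* travelled. It never exceeds the time elapsed.

Throughout, $0<\varepsilon\le1/4$, $0<\delta\le1/8$ and $\Lambda\ge8$. The letters $c$ and $C$, without subscripts, denote positive absolute constants.

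### 2.2 Matrix exponential distributions

Let $\boldsymbol e$ be a column of ones. An ME random variable $Z$ with representation $(\boldsymbol\alpha,\boldsymbol S)$ of order $p$ has survival function $\bar F(x)=\boldsymbol\alpha e^{\boldsymbol Sx}\boldsymbol e$. Its density is $\boldsymbol\alpha e^{\boldsymbol Sx}\boldsymbol s$, where $\boldsymbol s=-\boldsymbol S\boldsymbol e$. The residual life at age $x$ is represented by the *orbit*
$$\boldsymbol a(x)=\boldsymbol\alpha e^{\boldsymbol Sx}/\bar F(x).$$
In a minimal representation, the coordinates of $\boldsymbol\alpha e^{\boldsymbol Sx}$ are linearly independent functions.

For a matrix $\boldsymbol D$ and a list $w=(u_0,\dots,u_j)$ of non-negative distances, put
$$\boldsymbol M_w=e^{\boldsymbol Su_0}\boldsymbol De^{\boldsymbol Su_1}\cdots\boldsymbol De^{\boldsymbol Su_j},\qquad |w|=u_0+\dots+u_j .$$
The triple $(\boldsymbol\alpha,\boldsymbol S,\boldsymbol D)$ is *valid* if the eigenvalues of $\boldsymbol S$ have negative real parts and
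$$\boldsymbol\alpha\boldsymbol e=1,\qquad \boldsymbol D\boldsymbol e=\boldsymbol e,\qquad \boldsymbol\alpha\boldsymbol M_w\boldsymbol s\ge0\quad\text{for all }w.$$
The last condition says that the density of a level change is non-negative after any sequence of reversals.

### 2.3 Approximation schemes

A *scheme of size $N$* consists of the following objects, none of which may depend on the queue:

- real $N\times N$ matrices $\boldsymbol G_\pm$ and $\boldsymbol D_\pm$;
- initial row vectors $\boldsymbol b_{x,\pm}$, for $x\in[0,1]$;
- column vectors $\boldsymbol V_\pm(dy)$ of finite signed measures on $[0,1]$, which form the closing operator.

Given a queue, write $\operatorname{sgn}i$ for the sign of $c_i$. Let $\boldsymbol B$ have blocks
$$\boldsymbol B_{ij}=\begin{cases}|c_i|\boldsymbol G_{\operatorname{sgn}i}+T_{ii}\boldsymbol I,&j=i,\\ T_{ij}\boldsymbol I,&j\ne i,\ c_ic_j>0,\\ T_{ij}\boldsymbol D_{\operatorname{sgn}i},&c_ic_j<0.\end{cases}$$
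From the initial state $(x,i)$, the scheme approximates $\mathbb P(X(t)\in dy,\varphi(t)=j)$ by
$$\boldsymbol b_{x,\operatorname{sgn}i}\,[e^{\boldsymbol Bt}]_{ij}\,\boldsymbol V_{\operatorname{sgn}j}(dy).\tag{1}$$

The scheme is *positive* if (1) is always a probability distribution in $(y,j)$. It is *Markov* if $\boldsymbol G_\pm$ are Markov generators, $\boldsymbol D_\pm$ are stochastic, and the initial vectors and the entries of $\boldsymbol V_\pm$ are probability distributions.

Let $F_t$ be the distribution function of $X(t)$, and $\hat F_t$ its approximation from (1). The scheme is *$(\varepsilon,\delta)$-accurate* for a queue at time $t$ if, for every initial state and every $y$,
$$F_t(y-\varepsilon)-\delta\le\hat F_t(y)\le F_t(y+\varepsilon)+\delta .$$
It is *$(\varepsilon,\delta)$-accurate up to time $\Lambda$* if this holds for every queue and every $t\le\Lambda$.

### 2.4 QBD-RAPs

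QBD-RAPs were introduced in [5]. The generator in [3, Section 3.3] is built from a valid triple and $K$ cells of width $\Delta=1/K$. It has the form above, with $N=Kp+1$.

In positive phases there are levels $1,\dots,K$, with $p$ coordinates each, and a boundary level $K+1$ with one coordinate. The non-zero blocks of $\boldsymbol G_+$ are $\boldsymbol S$ within each level $k\le K$, $\boldsymbol s\boldsymbol\alpha$ from $k$ to $k+1$ for $k<K$, and $\boldsymbol s$ from $K$ to $K+1$. Those of $\boldsymbol D_+$ are $\boldsymbol D$ within each level $k\le K$, and $\boldsymbol\alpha$ from $K+1$ to $K$. The matrices $\boldsymbol G_-$ and $\boldsymbol D_-$ are the mirror images, with boundary level $0$. We call a positive scheme of this form a *QBD-RAP scheme*.

The *Bean–Lewis scheme* uses a minimal representation of an ME variable with mean $\Delta$, a cut-off $\varepsilon_0\in(0,\Delta)$, and
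$$\boldsymbol D=\int_0^\infty e^{\boldsymbol Sy}\boldsymbol s\;\boldsymbol a(\min\{y,\Delta-\varepsilon_0\})\,dy.\tag{2}$$
It starts on a boundary level, or from a vector $\boldsymbol a(x)$ on one interior level. Its closing operator maps each $\boldsymbol a(x)$ to a probability measure.

## 3 QBD-RAP approximation

### 3.1 Exact reflection

A fluid that has travelled $x$ into a cell is at distance $\Delta-x$ from the other end. The ideal reflection proposed in [3, Section 3.1.2] is therefore
$$\boldsymbol a(x)\boldsymbol D=\boldsymbol a(\Delta-x),\qquad 0<x<\Delta.\tag{3}$$
It turns out to be incompatible with small variance, at every order.

**Theorem 3.1.** *Let $(\boldsymbol\alpha,\boldsymbol S)$ be a minimal representation of an ME variable $Z$ with mean $\Delta$. If $(\boldsymbol\alpha,\boldsymbol S,\boldsymbol D)$ is valid and satisfies (3), then $\operatorname{Var}(Z)>\Delta^2/4$. For every $v>1/4$ there is such a triple with $\operatorname{Var}(Z)<v\Delta^2$.*

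*Proof.* Scale so that $\Delta=1$, and put $\boldsymbol y(x)=\boldsymbol\alpha e^{\boldsymbol Sx}$ for real $x$. Then (3) reads
$$\boldsymbol y(x)\boldsymbol D=g(x)\boldsymbol y(1-x),\qquad g(x)=\bar F(x)/\bar F(1-x)>0.$$
By minimality, the Wronskian $\mathcal W(x)$ of the coordinates of $\boldsymbol y$ is a non-zero multiple of $e^{x\operatorname{tr}\boldsymbol S}$. Taking Wronskians of both sides gives
$$\mathcal W(x)\det\boldsymbol D=\pm g(x)^p\,\mathcal W(1-x).$$
Since $g(1/2)=1$, it follows that $g(x)=e^{-\lambda(2x-1)}$, where $\lambda=-\operatorname{tr}\boldsymbol S/p>0$. By analyticity, for all real $x$,
$$\boldsymbol y(x)\boldsymbol D=e^{-\lambda(2x-1)}\boldsymbol y(1-x),\qquad \bar F(x)=e^{-\lambda(2x-1)}\bar F(1-x).\tag{4}$$

Let $f=-\bar F'$ and $F=1-\bar F$. Differentiating the second identity in (4) gives
$$2\lambda\bar F(x)-f(x)=\boldsymbol y(x)\boldsymbol D\boldsymbol s,$$
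which is non-negative for $x\ge0$ by validity. Hence $\int_y^\infty\bar F\ge\bar F(y)/(2\lambda)$ for $y\ge0$. Integrating over $y\ge1$ and using $\mathbb EZ=1$,
$$2\int_1^\infty(x-1)\bar F(x)\,dx\ge\frac1\lambda\int_1^\infty\bar F=\frac1\lambda\int_0^1F .$$
Also, (4) gives $F(x)\ge1-e^{-\lambda(2x-1)}$ on $[1/2,1]$, and the analytic function $F$ cannot vanish on all of $[0,1/2]$. Therefore
$$\begin{aligned}\operatorname{Var}(Z)&=2\int_0^1(1-x)F(x)\,dx+2\int_1^\infty(x-1)\bar F(x)\,dx\\&\ge\int_0^1\Big(2(1-x)+\frac1\lambda\Big)F(x)\,dx\\&>\frac12\int_0^1\Big(1-u+\frac1\lambda\Big)(1-e^{-\lambda u})\,du=\frac14 .\end{aligned}$$

For sharpness, take $\lambda\in[1/2,2]$ and a large integer $L$. Let $h$ be the Fejér mean, of degree $L^2$, of the $L$-periodic function $\exp(-\lambda\operatorname{dist}(x,L\mathbb Z))$. The Fejér kernel is even and non-negative, so $h$ is even, $0<h\le1$ and $|h'|\le\lambda h$. Thus
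$$\bar F(x)=e^{-\lambda x}\,h(x-\tfrac12)/h(\tfrac12)$$
is non-increasing on all of $\mathbb R$. On $[0,\infty)$ it is an ME survival function, and it satisfies the second identity in (4).

The translates of $\bar F$ span the functions $e^{-\lambda x}\cos\omega(x-\frac12)$ and $e^{-\lambda x}\sin\omega(x-\frac12)$, where $\omega$ runs over the frequencies present in $h$. Choose a basis $\boldsymbol y$ of this space with $\boldsymbol y\boldsymbol e=\bar F$. Then $\boldsymbol\alpha=\boldsymbol y(0)$ and $\boldsymbol y'=\boldsymbol y\boldsymbol S$ define a minimal representation, whose eigenvalues have real part $-\lambda$.

The space is invariant under $\psi(x)\mapsto e^{-\lambda(2x-1)}\psi(1-x)$. So some $\boldsymbol D$ satisfies (4), and hence also (3) and $\boldsymbol D\boldsymbol e=\boldsymbol e$. Each $\boldsymbol\alpha\boldsymbol M_w$ is a positive multiple of $\boldsymbol y(x)$ for some real $x$, and $\boldsymbol y(x)\boldsymbol s=-\bar F'(x)\ge0$. The triple is therefore valid.

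As $L\to\infty$, we have $\bar F(x)\to\min\{1,e^{-\lambda(2x-1)}\}$ and $\bar F(x)\le Ce^{-x/2}$ for $x\ge0$, uniformly in $\lambda$. The mean and variance thus converge uniformly to $\frac12+\frac1{2\lambda}$ and $\frac1{4\lambda^2}$. By continuity, we can choose $\lambda=\lambda_L\to1$ so that the mean is exactly $1$. The variance then tends to $1/4$. ∎

### 3.2 Construction

We give up (3), and instead reflect an auxiliary age variable exactly. We take $K=1$, so that the orbit is reset only at the ends of the buffer, where the position is known.

Let $m=\lceil C_0\log(\Lambda/\varepsilon\delta)\rceil$ and
$$\ell=\frac\varepsilon2,\quad\sigma=\frac{\ell}{16m},\quad n=\Big\lceil\frac{2m}\sigma\Big\rceil,\quad\rho=\frac{16m}\sigma+2,\quad\kappa=e^{-m},\quad\eta=e^{-2m}.$$
Each of $n$, $\rho$ and $1/\sigma$ is $O(m^2/\varepsilon)$. We can therefore fix the absolute constant $C_0$ so that
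$$\rho^2\sqrt{2n+1}\,/\sigma\le e^m,\qquad 100\rho\Lambda e^{-m}\le\delta.\tag{5}$$

Functions of the age will have period $2$. Write $\langle z\rangle=\operatorname{dist}(z,2\mathbb Z)$, and define
$$q(z)=\Big(1+\frac4{\ell^2}\sin^2\frac{\pi z}2\Big)^{-m},\qquad k=\frac{q}{\int_0^2q},\qquad r(z)=8m\,k(z-1).$$
Lemma A.1 shows that $k\le2/\sigma$, and that $k(z)\le5^{-m}/\sigma$ when $\langle z\rangle\ge\ell$. Since $k$ is even, these bounds and (5) give $r+2\kappa\le\rho$ and
$$\int_{\ell}^{2-\ell}k\le\rho e^{-m},\qquad \sup_{[0,1-\ell]}(r+2\kappa)\le\rho e^{-m},\qquad\int_{1-\ell}^1r\ge2m.\tag{6}$$

#### 3.2.1 An ideal visit to the interior level

In an *ideal visit*, the age $z$ increases at unit rate per unit distance, and is replaced by $1-z$ at each reversal. The visit ends at rate $r(z)+2\kappa$ per unit distance.

Put $Ah=h'-rh$ and $Jh(z)=h(1-z)$, so that
$$e^{uA}h(z)=\exp\Big(-\int_0^ur(z+v)\,dv\Big)h(z+u).\tag{7}$$
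Let $U_w=e^{u_0A}Je^{u_1A}\cdots Je^{u_jA}$. Starting from age $z$, the expectation of $h$ at the final age, on the event that the visit survives $w$, is $e^{-2\kappa|w|}U_wh(z)$.

#### 3.2.2 The matrices

Let $\mathcal T_n$ be the real trigonometric polynomials of period $2$ and degree at most $n$. Let $\Pi$ be the orthogonal projection onto $\mathcal T_n$.

Our column vectors are pairs $(h,\beta)\in\mathcal T_n\oplus\mathbb R$. Their coordinates are the values of $h$ at $2n+1$ equally spaced points, followed by $\beta$. Thus $\boldsymbol e=(1,1)$ and
$$p=2n+2\le C\varepsilon^{-1}\log^2(\Lambda/\varepsilon\delta).$$
Define
$$\begin{aligned}\boldsymbol S(h,\beta)&=(\Pi Ah-2\kappa h,\,-\kappa\beta),\\ \boldsymbol D(h,\beta)&=(Jh,\beta),\\ \boldsymbol\alpha_z(h,\beta)&=(1-\eta)h(z)+\eta\beta .\end{aligned}$$
Then $\boldsymbol\alpha_z\boldsymbol e=1$, $\boldsymbol D\boldsymbol e=\boldsymbol e$ and $\boldsymbol s=(\Pi r+2\kappa,\kappa)$. Since $\int h\,Ah=-\int rh^2\le0$, all eigenvalues of $\boldsymbol S$ have real part at most $-\kappa$. Note that $\boldsymbol D^2=\boldsymbol I$, so two immediate reversals cancel.

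### 3.3 Boundary and initial conditions

We take $\boldsymbol\alpha=\boldsymbol\alpha_\ell$. On leaving a boundary, the approximation therefore restarts at distance $\ell$ from it, outside the layer where $r$ is appreciable.

For an initial state $(x,i)$, let $x'$ be the point of $[\ell,1-\ell]$ nearest to $x$. We start in level $1$, with vector $\boldsymbol\alpha_{x'}$ if $c_i>0$ and $\boldsymbol\alpha_{1-x'}$ if $c_i<0$.

## 4 The closing operator

For $y\in[0,2)$, let
$$\boldsymbol v(y)=\big(\Pi k(\cdot-y),\tfrac12\big),\qquad\text{so that}\quad\int_0^2\boldsymbol v(y)\,dy=\boldsymbol e.$$
On level $1$, the closing operator is the image of $\boldsymbol v(y)\,dy$ under $y\mapsto\langle y\rangle$ in positive phases, and under $y\mapsto1-\langle y\rangle$ in negative phases. On the lower and upper boundary levels it is the unit mass at $0$ and $1$ respectively.

We call $y$ the *reading*. The reading of an ideal visit is its age plus independent noise with density $k$, modulo $2$.

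**Lemma 4.1.** *Let $(h,\beta)$ be one of $(r+2\kappa,\kappa)$, $(k(\cdot-y),\frac12)$ and $(1,1)$, so that $(\Pi h,\beta)$ is $\boldsymbol s$, $\boldsymbol v(y)$ or $\boldsymbol e$. For every real $z$ and every $w$, with $u=|w|$,*
$$\boldsymbol\alpha_z\boldsymbol M_w(\Pi h,\beta)=(1-\eta)e^{-2\kappa u}U_wh(z)+\eta\zeta,\qquad\text{where }\ 0\le\zeta\le2\beta e^{-\kappa u}.$$
*In particular, $(\boldsymbol\alpha_z,\boldsymbol S,\boldsymbol D)$ is valid and $\boldsymbol\alpha_z\boldsymbol M_w\boldsymbol v(y)\ge0$.*

*Proof.* Define $\tilde U_w$ on $\mathcal T_n$ in the same way as $U_w$, with $\Pi A$ in place of $A$. The left-hand side equals
$$(1-\eta)e^{-2\kappa u}\tilde U_w\Pi h(z)+\eta\beta e^{-\kappa u}.$$
By Lemma A.2 and the inequality $(1+u)e^{-\kappa u}\le1/\kappa$,
$$e^{-2\kappa u}\,|\tilde U_w\Pi h(z)-U_wh(z)|\le(1+u)e^{-5m}e^{-2\kappa u}\le\eta\kappa^2e^{-\kappa u}.$$
Since $\kappa^2\le\beta$ in all three cases, the claim follows. ∎

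The lemma holds for all distances and any number of reversals.

## 5 Distributional results

### 5.1 Accuracy uniform in the phase process

**Theorem 5.1.** *The scheme of Sections 3 and 4 is a QBD-RAP scheme with $K=1$ and order $p\le C\varepsilon^{-1}\log^2(\Lambda/\varepsilon\delta)$. It is $(\varepsilon,\delta)$-accurate up to time $\Lambda$.*

*More precisely, for every queue, initial state and $t\ge0$, the measure (1) is the law of a pair $(\hat X(t),\varphi(t))$ defined jointly with the queue. The bound*
$$\mathbb P\big(|\hat X(t)-X(t)|>\varepsilon\ \big|\ \varphi\big)\le\delta$$
*holds if $t\le\Lambda$. For $t>\Lambda$, it holds on every phase path for which $\max W-\min W\ge1$ over $[t-\Lambda,t]$.*

*Proof.* **The coupling.** Expand $e^{\boldsymbol Bt}$ in the off-diagonal entries of $\boldsymbol T$. This writes (1) as an average, over phase paths, of products of matrices $e^{\boldsymbol G_\pm u}$ separated by $\boldsymbol D_\pm$. Here the $u$ are the distances between reversals.

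Fix the phase path on $[0,t]$, and expand its product in the level changes. Each term factorises over the visits to level $1$, because a visit ends with the column $\boldsymbol s$ and the next starts with the row $\boldsymbol\alpha$.

A visit started from $\boldsymbol\alpha_z$ either ends after distance $|w|$, with density $\boldsymbol\alpha_z\boldsymbol M_w\boldsymbol s$, or survives to time $t$ and has reading $y$, with density $\boldsymbol\alpha_z\boldsymbol M_w\boldsymbol v(y)$. In each case $w$ describes the corresponding part of the path. These densities have total mass one, since $\boldsymbol s=-\boldsymbol S\boldsymbol e$, $\boldsymbol D\boldsymbol e=\boldsymbol e$ and $\int\boldsymbol v=\boldsymbol e$.

By Lemma 4.1, this law is a mixture. With probability $1-\eta$ the visit is ideal. Otherwise it follows a probability law under which it lasts for distance $u$ or more with probability at most $2e^{-\kappa u}$.

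The density of the length of a visit is at most $\rho$. So, given the past, a visit ends within distance $1/(2\rho)$ with probability at most $1/2$. The expected number of visits starting in any stretch of unit distance is therefore at most $2\lceil2\rho\rceil\le6\rho$. In particular, there are finitely many visits. Sampling them in turn defines $\hat X(t)$ and proves that the scheme is positive.

**The exceptional events.** During an ideal visit, define the position $Y$ as the age in positive phases, and one minus the age in negative phases. Then $Y$ starts in $[\ell,1-\ell]$ and has the same increments as $W$. Call a visit *faulty* if it is not ideal, or if $Y$ reaches $0$ or $1$ during it.

For $Y$ to reach $0$ or $1$, the age must increase through each point of $(1-\ell,1)$. By (6), this accumulates at least $2m$ in the integral of $r$. Hence, given the past, a visit is faulty and lasts for distance at least $u$ with probability at most
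$$2\eta e^{-\kappa u}+e^{-2m}e^{-2\kappa u}\le3\eta e^{-\kappa u}.$$

Let $t_0=\max\{t-\Lambda,0\}$ and $I=[t_0,t]$. Divide the distance travelled into unit stretches, forwards and backwards from $t_0$. The probability that some faulty visit meets $I$ is at most
$$18\rho\eta\Big(\Lambda+1+\sum_{j\ge0}e^{-\kappa j}\Big)\le18\rho\eta\,(\Lambda+2+1/\kappa)\le36\rho\Lambda e^{-m}.$$
By (6), the probability that an ideal visit ends during $I$ at an age in $[0,1-\ell]$ is at most $\rho\Lambda e^{-m}$. The noise in an ideal reading is farther than $\ell$ from $2\mathbb Z$ with probability at most $\rho e^{-m}$. By (5), these three events have total probability at most $\delta$. Suppose that none occurs.

**Comparison with the queue.** Set $Y=\ell$ on the lower boundary level and $Y=1-\ell$ on the upper one. On $I$, the process $Y$ stays in $[0,1]$ and follows $W$, with two exceptions. It may jump down to, or be held down at, $1-\ell$. It may jump up to, or be held up at, $\ell$.

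Let $X'$ be a regulated path driven by $W$ on $I$, with $|X'(t_0)-Y(t_0)|\le\ell$. The difference $Y-X'$ decreases only when $Y$ is pushed down to $1-\ell$, or when $X'$ is held at $0$. In both cases its resulting value is at least $-\ell$. The symmetric argument bounds it above, so $|Y-X'|\le\ell$ throughout $I$.

The map $y\mapsto\langle y\rangle$ is $1$-Lipschitz and fixes $[0,1]$, so $|\hat X(t)-Y(t)|\le\ell$. This also holds on the boundary levels. Hence $|\hat X(t)-X'(t)|\le2\ell=\varepsilon$.

If $t\le\Lambda$, take $X'=X$. Otherwise take $X'(t_0)=Y(t_0)$. If $W$ rises by $1$ within $I$, then the lowest regulated path reaches $1$, and by monotonicity all regulated paths coalesce. The same holds if $W$ falls by $1$. In either case $X'(t)=X(t)$. ∎

### 5.2 Lower bounds

The lower bounds need only two phases. For $|\theta|\le1/2$ and $\nu\ge1$, the *test queue* has rates
$$c_+=(1+\theta)/2,\qquad c_-=-1/2,$$
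and switches in each direction at rate $\nu$. It starts at level $1/2$ in the positive phase. For a positive scheme and $\gamma>0$, let
$$R(\theta)=\int_0^\infty\gamma e^{-\gamma t}\hat F_t(1/2)\,dt\in[0,1].$$
An accurate scheme must detect the sign of a small drift.

**Lemma 5.2.** *Suppose a positive scheme is $(\varepsilon,\delta)$-accurate at all $t\le\Lambda$ for the test queues with switching rate $\nu$. Then, for $0<\theta\le1/2$,*
$$R(\theta)\le\chi(\theta),\qquad R(-\theta)\ge1-\chi(\theta),$$
*where*
$$\chi(\theta)=\delta+\frac{256\Lambda}\nu+\frac{2\gamma}\theta+e^{-\gamma\Lambda}.$$

*Proof.* Let $\xi(t)=\pm1$ be the sign of the current rate. Then
$$W(t)=\frac{\theta t}4+\frac{2+\theta}4\int_0^t\xi(s)\,ds .$$
The martingale $\xi(t)-\xi(0)+2\nu\int_0^t\xi$ has variance $4\nu t$. By Doob's inequality, $\sup_{t\le\Lambda}|\int_0^t\xi|$ has $L^2$ norm at most $3\sqrt{\Lambda/\nu}$. So, except with probability $256\Lambda/\nu$,
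$$\sup_{t\le\Lambda}|W(t)-\theta t/4|<1/8.$$

Assume this bound, and let $2/\theta\le t\le\Lambda$. If $X$ has not reached $1$ by time $t$, then $X(t)\ge\frac12+W(t)>\frac34$. If its last visit to $1$ was at time $s\le t$, then $X(t)\ge1+W(t)-W(s)>\frac34$.

Hence $\hat F_t(1/2)\le\delta+256\Lambda/\nu$ for these $t$. The remaining times have weight at most $2\gamma/\theta+e^{-\gamma\Lambda}$. For $-\theta$, the same argument gives $X(t)<1/4$ and the second inequality. ∎

**Theorem 5.3.** *Let $\Lambda$ exceed a sufficiently large absolute constant. Suppose a positive scheme of size $N$ is $(\varepsilon,\delta)$-accurate up to time $\Lambda$.*

*(a) If $\delta\le1/\Lambda$, then*
$$N\ge\frac1{\pi^2}\log^2\frac{\Lambda}{24\log\Lambda}.$$

*(b) If $1/\Lambda\le\delta\le1/8$, then $N\ge c\log\Lambda\,\log(1/\delta)$.*

*Proof.* Take $\nu=\Lambda^2$. Choose $\gamma\in[\Lambda^{-1}\log\Lambda,\,2\Lambda^{-1}\log\Lambda]$ that is not an eigenvalue of $\boldsymbol B$ at $\theta=0$. Then $\gamma\boldsymbol I-\boldsymbol B$ is invertible for all but finitely many $\theta$, and for these $\theta$ the value $R(\theta)$ is a fixed linear function of its inverse.

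Only $N$ rows of $\boldsymbol B$ depend on $\theta$, and they are affine in $\theta$. By Cramer's rule, $R=R_1/(R_1+R_2)$ outside a finite set, for polynomials $R_1,R_2$ of degree at most $N$.

Put $H(\theta)=R_1(\theta)R_2(-\theta)$, which has degree at most $2N$. Let $\Theta\subset(0,1/2]$ be an interval on which $\chi\le1/2$. By Lemma 5.2, at all but finitely many $\theta\in\Theta$ we have $H(-\theta)\neq0$ and
$$\left|\frac{H(\theta)}{H(-\theta)}\right|=\frac{R(\theta)}{1-R(\theta)}\cdot\frac{1-R(-\theta)}{R(-\theta)}\le\Big(\frac{\chi(\theta)}{1-\chi(\theta)}\Big)^2.$$

We now follow Newman [14]. The left-hand side is the product of $|\theta-z|/|\theta+z|$ over the complex roots $z$ of $H$. A root at zero contributes the factor $1$. For any other root,
$$\int_\Theta\log\left|\frac{\theta-z}{\theta+z}\right|\frac{d\theta}\theta\ge\int_0^\infty\log\frac{\big|\theta-|z|\big|}{\theta+|z|}\,\frac{d\theta}\theta=-4\sum_{j\ge0}\frac1{(2j+1)^2}=-\frac{\pi^2}2 .$$
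Summing over at most $2N$ roots gives
$$N\ge\frac2{\pi^2}\int_\Theta\log\frac{1-\chi(\theta)}{\chi(\theta)}\,\frac{d\theta}\theta.\tag{8}$$

Our choices give $\chi(\theta)\le\delta+257/\Lambda+2\gamma/\theta$. In case (a), this is at most $3\gamma/\theta$ for large $\Lambda$. On $\Theta=[6\gamma,1/2]$ we then have $(1-\chi)/\chi\ge\theta/(6\gamma)$. So (8) gives $N\ge\pi^{-2}\log^2(1/(12\gamma))$, which proves (a).

In case (b), take $\Theta=[\Lambda^{-1/2},1/2]$ and $\delta'=\max\{\delta,\Lambda^{-1/3}\}$. For large $\Lambda$, we have $\delta'\le1/8$ and $\chi\le2\delta'$ on $\Theta$. Hence
$$\frac{\chi}{1-\chi}\le\frac{8\delta'}3\le\sqrt{\delta'}\le\delta^{1/6},$$
and (8) proves (b). ∎

For fixed $\varepsilon$ and $\delta=1/\Lambda$, Theorems 5.1 and 5.3 show that the least size is $\Theta(\log^2\Lambda)$. The same holds for $\delta=\Lambda^{-a}$ with any fixed $a>0$. Markov schemes and the Bean–Lewis scheme are far from this size, even for constant $\delta$.

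**Theorem 5.4.** *Let $\Lambda\ge120$, and suppose a scheme is $(\varepsilon,\delta)$-accurate up to time $\Lambda$.*

*(a) If it is Markov, then $N\ge\Lambda/100$.*

*(b) If it is a Bean–Lewis scheme, then $K\ge\Lambda/100$, whatever the ME distribution and the cut-off.*

*Proof.* Take $\gamma=3/\Lambda$, $\theta=60/\Lambda$ and any $\nu\ge10^4\Lambda$. Lemma 5.2 gives
$$R(\theta)\le1/3,\qquad R(-\theta)\ge2/3.\tag{9}$$

(a) We use the matrix-forest theorem [8] in the following form. If $\boldsymbol B$ is a finite Markov generator, then each entry of $\operatorname{adj}(\gamma\boldsymbol I-\boldsymbol B)$ is a sum of terms, each a power of $\gamma$ times a product of off-diagonal entries of $\boldsymbol B$ from distinct rows.

For the test queue, each off-diagonal entry is either a non-negative constant or a non-negative multiple of $c_+$. The latter occur in at most $N$ rows. Thus $R/(1-R)$ is a ratio of two polynomials in $c_+$, with non-negative coefficients and degree at most $N$.

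Multiplying $c_+$ by $a\ge1$ multiplies each such polynomial by a factor in $[1,a^N]$. So (9) implies
$$4\le\Big(\frac{1+\theta}{1-\theta}\Big)^N\le3^{2\theta N},$$
where the second inequality uses $\theta\le1/2$. Hence $N\ge\Lambda\log4/(120\log3)>\Lambda/100$.

(b) We show that, as $\nu\to\infty$, the scheme reduces to a Markov chain on $K$ states.

By (2), $\boldsymbol a(x)\boldsymbol D=\mathbb E\,\boldsymbol a(x')$, where $x'$ has the law of $\min\{Z-x,\Delta-\varepsilon_0\}$ given $Z>x$. This defines a Markov kernel on $[0,\Delta-\varepsilon_0]$. From every point it puts mass at least $\bar F(2\Delta)>0$ on $\Delta-\varepsilon_0$, so its iterates converge in total variation to a single law.

By minimality, the vectors $\boldsymbol a(x)$ on this interval span $\mathbb R^p$. Hence $\boldsymbol D^j\to\boldsymbol e\boldsymbol\mu$, where $\boldsymbol\mu$ is a mixture of these vectors. In particular, $\boldsymbol\mu\boldsymbol s\ge0$, and the closing operator maps $\boldsymbol\mu$ to a probability measure.

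Write $\boldsymbol B=\boldsymbol G+\nu\boldsymbol Q$, with
$$\boldsymbol G=\begin{bmatrix}c_+\boldsymbol G_+&0\\0&\frac12\boldsymbol G_-\end{bmatrix},\qquad\boldsymbol Q=\begin{bmatrix}-\boldsymbol I&\boldsymbol D_+\\\boldsymbol D_-&-\boldsymbol I\end{bmatrix}.$$
Let $\boldsymbol E$ be the $2N\times K$ matrix whose columns indicate the levels, with each boundary level merged with its neighbour. Let $\boldsymbol\Phi$ be the $K\times2N$ matrix whose $k$th row is $(\boldsymbol\mu/2,\boldsymbol\mu/2)$ on level $k$ and zero elsewhere. Then $\boldsymbol\Phi\boldsymbol E=\boldsymbol I$.

On an interior level, the blocks of $e^{\boldsymbol Qt}$ are $e^{-t}\cosh(t\boldsymbol D)$ and $e^{-t}\sinh(t\boldsymbol D)$, and both tend to $\boldsymbol e\boldsymbol\mu/2$. Under $\boldsymbol Q$, each boundary level empties into its neighbour at rate one. So $e^{\boldsymbol Qt}\to\boldsymbol E\boldsymbol\Phi$. It follows that $\boldsymbol Q$ vanishes on the range of this projection and is invertible on its kernel.

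Direct multiplication shows that $\boldsymbol\Phi\boldsymbol G\boldsymbol E$ is a birth-and-death generator on $K$ states. Its upward rate is $c_+\boldsymbol\mu\boldsymbol s/2$ and its downward rate is $\boldsymbol\mu\boldsymbol s/4$. Block inversion with respect to the projection gives
$$(\gamma\boldsymbol I-\boldsymbol G-\nu\boldsymbol Q)^{-1}\longrightarrow\boldsymbol E\,(\gamma\boldsymbol I-\boldsymbol\Phi\boldsymbol G\boldsymbol E)^{-1}\boldsymbol\Phi\qquad(\nu\to\infty).$$
The initial vector times $\boldsymbol E$ is a probability vector, and $\boldsymbol\Phi$ times the closing operator is a vector of probability measures. The inequalities (9) pass to the limit, so the argument of (a) applies with $K$ in place of $N$. ∎

For fixed $\varepsilon$ and $\delta$, the order in (a) is attained. Indeed, a birth-and-death approximation of mesh $h$ is the regulated version of $W$ plus a martingale with variance at most $h\Lambda$. Two-sided regulation is Lipschitz in the supremum norm [12], so Doob's inequality shows that $h=c\varepsilon^2\delta/\Lambda$ suffices.

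### 5.3 Accuracy at all times

For $\nu\ge8$, let $\mathcal Q_\nu$ be the class of queues, with any number of phases, such that $1/\nu\le|c_i|\le1$ and $|T_{ii}|\le\nu$ for all $i$.

**Theorem 5.5.** *There is a QBD-RAP scheme with $K=1$ and order at most $C\varepsilon^{-1}\log^2(\nu/\varepsilon\delta)$ that is $(\varepsilon,\delta)$-accurate for every queue in $\mathcal Q_\nu$ at every $t\ge0$.*

*For large $\nu$, any Markov scheme with this accuracy has $N\ge10^{-6}\nu$. If $\delta=1/\nu$, any positive scheme with this accuracy has $N\ge c\log^2\nu$.*

*Proof.* Apply Theorem 5.1 with $\delta/2$ and $\Lambda=j\nu$, for an integer $j\ge2$ to be chosen. It suffices to show that $W$ has range less than $1$ on a given interval of length $\Lambda$ with probability at most $\delta/2$.

On this event no phase is held for time $\nu$ within the interval. So the first $j$ holding periods, counted from its start, are completed within it, and their total displacement lies in $(-1,1)$. In particular, none of these phases is absorbing.

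Given the sequence of phases, the displacements are independent signed exponential variables. Their means are at least $\nu^{-2}$ in modulus. By Fourier inversion, the density of their sum is at most
$$\frac1{2\pi}\int_{\mathbb R}(1+\omega^2\nu^{-4})^{-j/2}\,d\omega\le\frac{C\nu^2}{\sqrt j}.$$
Taking $j$ to be a sufficiently large constant multiple of $\nu^4/\delta^2$, rounded up, proves the upper bound.

The test queues with switching rate $\nu$ belong to $\mathcal Q_\nu$. The proof of Theorem 5.4(a) therefore applies with $\Lambda=10^{-4}\nu$, and that of Theorem 5.3(a) applies with $\Lambda=\sqrt\nu$. ∎

## 6 Conclusion

At fixed spatial tolerance and error probability $1/\Lambda$, the best queue-independent positive scheme of size $N$ is accurate for all phase processes up to time $\Lambda=\exp(\Theta(\sqrt N))$. A QBD-RAP attains this. Markov schemes, and the Bean–Lewis scheme, reach only $\Lambda=O(N)$. The exact reflection identity (3) offers no remedy, since it keeps the squared coefficient of variation above $1/4$.

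Some questions remain. For fixed $\delta$, our bounds on the least size are $\Omega(\log\Lambda)$ and $O(\log^2\Lambda)$, and we have not closed this gap. We have not determined the joint dependence on $\varepsilon$ and $\Lambda$, or optimised the constants for numerical use. Finally, fluid-fluid applications call for a level process that records crossings of interior thresholds. The lower bounds apply to such schemes, but our construction does not provide one.

## References

[1] D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models* 3, 1987.

[2] M. L. Battagliola and O. Peralta. Least-variable harmonic matrix-exponential distributions. arXiv:2609.14612, 2026.

[3] N. Bean and A. Lewis. Weak convergence of quasi-birth-and-death processes with rational arrival process components to fluid queues. arXiv:2504.17176.

[4] N. Bean, A. Lewis, G. T. Nguyen, M. M. O'Reilly and V. Sunkara. A discontinuous Galerkin method for approximating the stationary distribution of stochastic fluid-fluid processes. *Methodology and Computing in Applied Probability* 24, 2022.

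[5] N. G. Bean and B. F. Nielsen. Quasi-birth-and-death processes with rational arrival process components. *Stochastic Models* 26, 2010.

[6] N. G. Bean and M. M. O'Reilly. Spatially-coherent uniformization of a stochastic fluid model to a quasi-birth-and-death process. *Performance Evaluation* 70, 2013.

[7] N. G. Bean and M. M. O'Reilly. The stochastic fluid-fluid model: a stochastic fluid model driven by an uncountable-state process, which is a stochastic fluid model itself. *Stochastic Processes and their Applications* 124, 2014.

[8] P. Chebotarev and R. Agaev. Forest matrices around the Laplacian matrix. *Linear Algebra and its Applications* 356, 2002.

[9] E. F. Galvão and L. Hardy. Substituting a qubit for an arbitrarily large number of classical bits. *Physical Review Letters* 90, 2003.

[10] G. Horváth, I. Horváth and M. Telek. High order concentrated matrix-exponential distributions. *Stochastic Models* 36, 2020.

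[11] R. Kosloff and D. Kosloff. Absorbing boundaries for wave propagation problems. *Journal of Computational Physics* 63, 1986.

[12] Ł. Kruk, J. Lehoczky, K. Ramanan and S. Shreve. An explicit formula for the Skorokhod map on $[0,a]$. *Annals of Probability* 35, 2007.

[13] A. Lewis. *Approximating Fluid Queues*. PhD thesis, The University of Adelaide, 2023.

[14] D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal* 11, 1964.

[15] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65, 1993.

[16] O. Peralta. Rational arrival processes with strictly positive densities need not be Markovian. arXiv:2603.28047, 2026.

## Appendix A. Bounds for the kernel and the truncation

For a function $h$ of period $2$, holomorphic near the strip $|\operatorname{Im}z|\le\sigma$, let $\|h\|_\sigma$ be the supremum of $|h|$ on that strip.

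**Lemma A.1.** *The function $k$ is holomorphic near the strip and has non-negative real part on it. Moreover, $\|k\|_\sigma\le2/\sigma$, and $k(x)\le5^{-m}/\sigma$ for real $x$ with $\langle x\rangle\ge\ell$.*

*Proof.* Put $\psi(z)=(2/\ell)\sin(\pi z/2)$, so that $q=(1+\mathrm i\psi)^{-m}(1-\mathrm i\psi)^{-m}$. For $z$ in the strip and $x=\operatorname{Re}z$,
$$|\psi(z)-\psi(x)|\le\frac{\pi\sigma}\ell\cosh\frac{\pi\sigma}2\le\frac1{4m}.$$
Since $\psi(x)$ is real, $|1\pm\mathrm i\psi(x)|\ge1$. Each ratio $(1\pm\mathrm i\psi(z))/(1\pm\mathrm i\psi(x))$ is therefore within $1/(4m)$ of $1$, and its logarithm has modulus at most $1/(3m)$.

Thus $q$ has no pole in the strip, and $q(z)=q(x)e^{\omega}$ with $|\omega|\le2/3$. It follows that $\operatorname{Re}q\ge0$ and $|q|\le2$ there.

For real $|x|\le\sigma$ we have $|\psi(x)|\le1/(4m)$, so $q(x)\ge1/2$. Hence $\int_0^2q\ge\sigma$. Finally, $|\sin(\pi x/2)|\ge\langle x\rangle$, so $q(x)\le5^{-m}$ when $\langle x\rangle\ge\ell$. ∎

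In particular, each function $h$ in Lemma 4.1 has $\|h\|_\sigma\le\rho$.

**Lemma A.2.** *If $h$ is real on $\mathbb R$ and $\|h\|_\sigma\le\rho$, then, for every $w$,*
$$\sup_{z\in\mathbb R}|\tilde U_w\Pi h(z)-U_wh(z)|\le(1+|w|)e^{-5m}.$$

*Proof.* By Lemma A.1, $\operatorname{Re}r\ge0$ on the strip. So (7) shows that $e^{uA}$ does not increase $\|\cdot\|_\sigma$. Neither does $J$.

Apply the factors of $U_w$ to $h$ from right to left, and let $g$ be the function obtained after a given total distance. Then $\|g\|_\sigma\le\rho$ at every stage. Shifting the contour bounds its $j$th Fourier coefficient by $\rho e^{-\pi\sigma|j|}$. Hence, on $\mathbb R$,
$$|g-\Pi g|\le\frac{2\rho e^{-\pi\sigma n}}{e^{\pi\sigma}-1}\le\rho\tau,\qquad\text{where }\tau=\frac{e^{-2\pi m}}\sigma.\tag{10}$$

Let $\tilde g$ be the corresponding function for $\tilde U_w\Pi h$. Put $d=\tilde g-\Pi g\in\mathcal T_n$, which is initially zero. Differentiation in $z$ commutes with $\Pi$, so between reflections
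$$\partial_ud=\Pi Ad+\Pi\big(r\,(g-\Pi g)\big).$$

Use the $L^2$ norm for the uniform probability measure on $[0,2)$. In this norm $\Pi A$ generates contractions on $\mathcal T_n$. By (10), the last term has norm at most $\rho^2\tau$. A reflection replaces $d$ by $Jd$, because $J$ commutes with $\Pi$, and this does not change the norm. Thus $\|d\|_2\le\rho^2\tau|w|$ at the end, however many reflections occur.

On $\mathcal T_n$ we have $\|d\|_\infty\le\sqrt{2n+1}\,\|d\|_2$. Combining this with (10) and (5),
$$\|\tilde U_w\Pi h-U_wh\|_\infty\le(1+|w|)\rho^2\sqrt{2n+1}\,\tau\le(1+|w|)e^{(1-2\pi)m}\le(1+|w|)e^{-5m}.\qquad∎$$
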